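\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{df}{Definition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\MM}{\mathcal{M}}

\begin{document}

\title{\bf A parity proof that stable matching\\ of teachers to schools is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Teachers Assignment Problem every applicant teaches two subjects, and every school has a separate capacity for each subject. Cechl\'arov\'a, Fleiner, Manlove and McBride proved that the existence of a stable matching is NP-complete to decide, even with three subjects, capacities at most 2 and at most three schools on each applicant's list. We give a short proof, directly from 3-{\sc sat}. A ring of schools serves as the gadget for both variables and clauses, and the argument comes down to the fact that one can alternate around an even cycle but not around an odd one. The proof needs at most two schools on each applicant's list and at most three applicants on each school's list. We also give a short proof of the same authors' hardness theorem for subject-specific master lists.
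\end{abstract}

\section{Introduction}

A centralized matching scheme can be expected to last only if no applicant and institution would both gain by ignoring its outcome. When the only constraint on an institution is its total number of places, a matching that is stable in this sense always exists and is easy to compute \cite{GS62}. Richer constraints can destroy both properties. Existence is NP-hard to decide when applicants have different sizes \cite{MM10} (see \cite{BKLN25} for a second proof), and when institutions put quotas on overlapping classes of applicants \cite{Hua10,CGH20}.

Cechl\'arov\'a et al.\ \cite{CFMM15} studied a particularly restricted form of overlapping quotas. In their Teachers Assignment Problem, or {\sc tap}, an applicant teaches exactly two subjects and takes up one place in each. Their main theorem \cite[Theorem 1]{CFMM15} says that existence of a stable matching is NP-complete even with three subjects, at most two places per subject at each school, and applicants' lists of length at most 3. Their reduction starts from formulae in which every literal occurs exactly twice \cite{BKS03}, and uses 22 applicants and 18 schools per variable. One direction is checked applicant by applicant. The other rests on two case analyses, one for a gadget that selects a truth value and one for a gadget that penalizes an unsatisfied clause. The other hardness results above are stated for different models, and we know of no other proof of this theorem.

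In this paper we reduce from unrestricted 3-{\sc sat} and replace all these verifications by one local rule. The acceptable pairs of our instance lie on disjoint cycles, an even cycle for each variable and an odd cycle for each clause. Stability forces the pairs on a cycle to be alternately in and out of the matching, except where a true literal interrupts a clause cycle. So each variable has two states, and each clause needs a true literal. The applicants' lists also become shorter, of length at most 2.

Several ingredients are borrowed. The local rule says that stable matchings are the kernels of a digraph, a point of view that goes back to Maffray \cite{Maf92}; see \cite{CK26} for a recent use. Even cycles for variables and odd cycles for clauses are the pattern of Chv\'atal's proof that the existence of a kernel is NP-complete \cite{Chv73}. Our ring is obtained by lengthening the unsolvable instance in \cite[Example 2]{CFMM15}. What we add is that this ring realizes Chv\'atal's pattern inside {\sc tap} with no further gadgets. The only result assumed in our hardness proofs is the NP-completeness of 3-{\sc sat}, that is, of satisfiability for CNF formulae with three literals per clause \cite{GJ79}.

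Section \ref{s_defi} contains the definitions and a motivating example, and Section \ref{s_main} proves the main theorem. Section \ref{s_ss}, which is independent of Section \ref{s_main}, reproves the second hardness theorem of \cite{CFMM15}, on subject-specific rankings. In Section \ref{s_concl} we note that the bounds in Theorem \ref{thm1} cannot be lowered.

\section{Preliminary definitions and observations}\label{s_defi}

We use the model of \cite{CFMM15}. An instance of {\sc tap} consists of applicants, schools and subjects; our subjects will be $F$, $I$ and $M$. Each applicant teaches two distinct subjects, which form her \emph{type}, and strictly ranks the schools that she finds acceptable. Each school $s$ strictly ranks the applicants who list it, and has $c_p(s)$ places in subject $p$. The numbers $c_p(s)$ are its \emph{partial capacities}. A pair $(a,s)$ is \emph{acceptable} if $a$ lists $s$.

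A \emph{matching} is a set $\MM$ of acceptable pairs that assigns each applicant to at most one school, and gives each school $s$ at most $c_p(s)$ teachers of each subject $p$.

\begin{df}\label{d_block}
An acceptable pair $(a,s)$ \emph{blocks} a matching $\MM$ if two things hold. First, $a$ is unassigned or prefers $s$ to her school. Second, $s$ can make room for her in one of these ways:
\begin{itemize}\itemsep0pt
\item[$(i)$] it has a free place in each of her subjects;
\item[$(ii)$] it has a free place in one of them, and ranks $a$ above an assignee teaching the other;
\item[$(iii)$] it ranks $a$ above an assignee teaching both;
\item[$(iv)$] it ranks $a$ above two distinct assignees, one for each of her subjects.
\end{itemize}
A matching that no pair blocks is \emph{stable}.
\end{df}

Together, $(i)$--$(iv)$ say that in each subject of $a$ some place at $s$ is free or is held by somebody ranked below $a$. Negating this gives the form that we shall use.

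\begin{obs}\label{o1}
An acceptable pair $(a,s)\notin\MM$ fails to block a matching $\MM$ exactly when $a$ is assigned to a school she prefers to $s$, or all places of $s$ in one of her subjects are held by applicants whom $s$ ranks above her.
\end{obs}

\begin{ex}\label{ex1}
The following instance is \cite[Example 2]{CFMM15}, with the agents renamed. Applicants $x,y,z$ have types $FM$, $FI$, $IM$ and lists $(s',s)$, $(s)$, $(s,s')$. School $s$ has capacities $1,1,2$ in $F,I,M$ and list $(x,y,z)$, and school $s'$ has capacities $1,1,1$ and list $(z,x)$. Arrange the acceptable pairs in the cyclic order
$$(x,s),\quad (y,s),\quad (z,s),\quad (z,s'),\quad (x,s').$$
No matching contains two consecutive pairs. By Observation \ref{o1}, an absent pair blocks unless the pair before it is present. A stable matching would therefore alternate around a cycle of length 5, so there is none.
\end{ex}

\section{NP-hardness of TAP}\label{s_main}

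\begin{thm}\label{thm1}
It is NP-complete to decide whether a {\sc tap} instance has a stable matching, even when there are three subjects, no partial capacity exceeds 2, every applicant lists at most two schools and every school lists at most three applicants.
\end{thm}

\begin{proof}
Definition \ref{d_block} can be tested pair by pair, so the problem is in NP. Let $B$ be an instance of 3-{\sc sat}. We build an instance $J$ from copies of the \emph{ring} in Figure \ref{f_ring}.

\begin{figure}[ht]
\[
\begin{array}{cll@{\qquad\quad}ccl}
\mbox{applicant} & \mbox{type} & \mbox{preferences} & \mbox{school} & \mbox{capacities} & \mbox{preferences}\\
&&&& F\quad I\quad M &\\
\hline
\\[-8pt]
a_r\ (r\mbox{ odd})  & FM & s_r,\,s_{r+1} & s_r & 1\quad\ 1\quad\ 2 & a_{r-1},\,b_r,\,a_r\\[1mm]
a_r\ (r\mbox{ even}) & IM & s_r,\,s_{r+1} &&&\\[1mm]
b_r                  & FI & s_r           &&&\\[1mm]
\hline
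\end{array}
\]
\caption{The ring of even length $k$. Here $1\le r\le k$, and subscripts are read modulo $k$.}\label{f_ring}
\end{figure}

\begin{itemize}
\item For each variable, take a ring of length $2d$, where $d\ge1$ is its number of occurrences.
\item For each clause, take a ring of length 4, delete $b_4$, and lower the capacity of $s_4$ in subject $M$ to 1.
\item If the $t$th literal of a clause is $v$ or $\bar v$, identify $b_t$ in the ring of the clause with some $b_r$ in the ring of $v$, taking $r$ even for $v$ and odd for $\bar v$. There are $d$ subscripts of each parity, so we can use a different one for each occurrence. The merged applicant is the \emph{link} of the occurrence. She lists her school in the variable ring first and her school in the clause ring second.
\end{itemize}

This takes polynomial time, and $J$ satisfies the stated bounds. Call a subject \emph{scarce} at a school if more applicants on its list teach that subject than there are places. The scarce subjects are $F$ and $I$ at a school with three applicants, and $M$ at the school $s_4$ of a clause ring. Hence at every school:
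\begin{quote}
$(\dagger)$\quad each scarce subject has one place and exactly two teachers, who are consecutive on the list; and any two consecutive applicants share a scarce subject.
\end{quote}
Draw arrows between acceptable pairs as follows: $(a,s)\to(a,s')$ if $s$ immediately precedes $s'$ on the list of $a$, and $(a,s)\to(a',s)$ if $a$ immediately precedes $a'$ on the list of $s$.

\begin{lema}\label{l1}
A set $\MM$ of acceptable pairs is a stable matching in $J$ if and only if every acceptable pair $f$ satisfies
\begin{equation}
f\in\MM\iff\mbox{there is no $e\in\MM$ with $e\to f$.}\tag{$*$}
\end{equation}
\end{lema}

\begin{proof}
Applicants list at most two schools, and only scarce subjects can be over capacity. So by $(\dagger)$, $\MM$ is a matching exactly when no arrow joins two of its pairs.

Now let $\MM$ be a matching and $f=(a,s)\notin\MM$. A school that $a$ prefers to $s$ must immediately precede $s$ on her list. A subject of $a$ whose places at $s$ are all held by others must be scarce. So by Observation \ref{o1} and $(\dagger)$, $f$ fails to block exactly when $a$ has the school immediately before $s$, or $s$ has the applicant immediately before $a$. This says that $e\to f$ for some $e\in\MM$.
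\end{proof}

It remains to solve $(*)$. The acceptable pairs of each ring form one directed cycle,
$$\cdots\to(a_{r-1},s_r)\to(b_r,s_r)\to(a_r,s_r)\to(a_r,s_{r+1})\to\cdots.$$
A variable cycle has length $6d$. A clause cycle skips $(b_4,s_4)$ and has length 11. The only other arrows lead from the first pair of a link, on a variable cycle, to her second pair, on a clause cycle.

No arrow enters a variable cycle from outside. So $(*)$ says that its pairs are alternately in and out of $\MM$, which can happen in exactly two ways. Successive pairs $(b_r,s_r)$ are three steps apart, so one way includes just those with $r$ even and the other just those with $r$ odd. Call the variable true in the first case and false in the second. The solutions of $(*)$ on the variable cycles are thus the truth assignments, and the first pair of a link is in $\MM$ exactly when her literal is true.

Fix a truth assignment and consider a clause cycle. If all three literals are false, no arrow enters the cycle from an outside pair of $\MM$. Then $(*)$ requires its 11 pairs to alternate, which is impossible. If some literal is true, let $f$ be the second pair of its link. Leaving $f$ out of $\MM$ satisfies $(*)$ at $f$, whatever happens on the rest of the cycle. Going once round from $f$ and deciding each of the other ten pairs by $(*)$, we satisfy $(*)$ on the whole cycle.

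No arrow joins two clause cycles. Hence a truth assignment extends to a stable matching if and only if it satisfies $B$.
\end{proof}

\section{Subject-specific preference lists}\label{s_ss}

In the variant {\sc tap-ss} of \cite{CFMM15}, a school has a separate ranking for each subject. Blocking is as in Definition \ref{d_block}, with each comparison made in the subject whose place is to be freed; in $(iii)$, the applicant must be ranked higher in both subjects. A \emph{master list} is a common order from which the individual lists are obtained by restriction.

The next result is \cite[Theorem 4]{CFMM15}, where it is proved in three stages. We give a single reduction. It keeps two devices from that paper: opposite orders in two subjects act as a tie, and three applicants of different types can displace one another cyclically.

\begin{thm}\label{thm2}
It is NP-complete to decide whether a {\sc tap-ss} instance has a stable matching, even when there are three subjects, all partial capacities equal 1, the schools follow one master list of applicants for each subject, and the applicants follow a master list of schools.
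\end{thm}

\begin{proof}
Membership in NP is as before. Let $B$ be an instance of 3-{\sc sat} with variables $v_1,\dots,v_n$ and clauses $C_1,\dots,C_m$. Create an applicant $u_\ell$ of type $FM$ for each of the $2n$ literals $\ell$, an applicant $q_j$ of type $FI$ for each clause $C_j$, and an applicant $w_{j,\ell}$ of type $FI$ for each $j$ and $\ell\in C_j$. Let $U$, $Q$ and $W$ list these three groups in any fixed order. Add an applicant $g$ of type $FM$ and an applicant $h$ of type $IM$.

Figure \ref{f_ss} gives the schools and the subjects' master lists. The master list of schools has the $y$-schools first, then the $z$-schools, and $s^*$ last.

\begin{figure}[ht]
\[
\begin{array}{ll@{\qquad\qquad}cl}
\mbox{school} & \mbox{acceptable to} & \mbox{subject} & \mbox{master list}\\
\hline
\\[-8pt]
y_i\ \ (1\le i\le n)        & u_{v_i},\ u_{\bar v_i}     & F & W,\ U,\ g,\ Q\\[1mm]
z_{j,\ell}\ \ (\ell\in C_j) & w_{j,\ell},\ u_\ell,\ q_j  & I & Q,\ W,\ h\\[1mm]
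s^*                         & g,\ h,\ q_1,\dots,q_m      & M & h,\ g,\ U\mbox{ reversed}\\[1mm]
\hline
\end{array}
\]
\caption{The instance for Theorem \ref{thm2}. All partial capacities are 1.}\label{f_ss}
\end{figure}

Any two applicants share a subject, so a school holds at most one. Say that $a$ \emph{excludes} $a'$ if $a$ precedes $a'$ in at least one subject that they share. Say that $a$ \emph{wants} $s$ if she lists $s$ and is not assigned to a better school. A matching is then stable if and only if everybody who wants a school either is its assignee or is excluded by its assignee.

Suppose that $B$ has a satisfying assignment. Give each $y_i$ the applicant of its true literal, and assign each $q_j$ to her best school $z_{j,\ell}$ with $\ell$ true. Give every other $z$-school its $w$-applicant, and assign $h$ to $s^*$. The two applicants of $y_i$ exclude each other. An assigned $w_{j,\ell}$ excludes $u_\ell$ and $q_j$. If $q_j$ is at $z_{j,\ell}$, she excludes $w_{j,\ell}$, and $u_\ell$ does not want this school. Finally, $h$ excludes $g$, and no $q_j$ wants $s^*$. So the matching is stable.

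Conversely, take a stable matching. Both applicants of $y_i$ want it, so it holds one of them; declare her literal true. Both $g$ and $h$ want $s^*$. If some $q_j$ wanted it too, no assignee would do: $g$ does not exclude $h$, $h$ does not exclude $q_j$, and nobody in $Q$ excludes $g$. Hence each $q_j$ is at some $z_{j,\ell}$. She does not exclude $u_\ell$, so $u_\ell$ is assigned elsewhere. Now $u_\ell$ cannot be at a $z$-school, since its $w$-applicant wants it and is not excluded by $u_\ell$. So $u_\ell$ is at her $y$-school, and $\ell$ is a true literal of $C_j$.
\end{proof}

\section{Conclusion}\label{s_concl}

We have derived the hardness of {\sc tap} from the parity of cycles of acceptable pairs. If any one of the four bounds in Theorem \ref{thm1} is lowered and the others are kept, a stable matching always exists.

To see this, discard each pair $(a,s)$ such that $s$ has capacity 0 in a subject of $a$; such a pair can neither be used nor block. If there are two subjects, or all partial capacities are at most 1, or every school lists at most two applicants, then whether a set of applicants fits into a school depends only on its size. The instance is then a classical one and has a stable matching by \cite{GS62}. If instead every applicant lists at most one school, let each school go down its list and admit everyone who still fits. The result is stable by Observation \ref{o1}.

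\begin{thebibliography}{99}

\bibitem{BKLN25}
H.~Balasundaram, J.~B. Krishnashree, G.~Limaye and M.~Nasre.
Stability notions for Hospital Residents with sizes.
arXiv:2506.03638, 2025.

\bibitem{BKS03}
P.~Berman, M.~Karpinski and A.~D. Scott.
Approximation hardness of short symmetric instances of MAX-3SAT.
Electronic Colloquium on Computational Complexity, Report 49, 2003.

\bibitem{CFMM15}
K.~Cechl\'arov\'a, T.~Fleiner, D.~F. Manlove and I.~McBride.
Stable matchings of teachers to schools.
arXiv:1501.05547, 2015. Journal version in \emph{Theoretical Computer Science}, 2016. Our numbering and comparisons refer to the arXiv version.

\bibitem{CK26}
K.~Chandrasekaran and K.~Kalathur.
Polynomial-time stable matching in network hypergraphs.
arXiv:2608.24728, 2026.

\bibitem{CGH20}
J.~Chen, R.~Ganian and T.~Hamm.
Stable matchings with diversity constraints: affirmative action is beyond NP.
In \emph{Proceedings of IJCAI 2020}. arXiv:2001.10087.

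\bibitem{Chv73}
V.~Chv\'atal.
On the computational complexity of finding a kernel.
Report CRM-300, Centre de Recherches Math\'ematiques, Universit\'e de Montr\'eal, 1973.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Hua10}
C.-C. Huang.
Classified stable matching.
In \emph{Proceedings of SODA 2010}. arXiv:0907.1779.

\bibitem{Maf92}
F.~Maffray.
Kernels in perfect line-graphs.
\emph{Journal of Combinatorial Theory, Series B}, 55:1--8, 1992.

\bibitem{MM10}
E.~J. McDermid and D.~F. Manlove.
Keeping partners together: algorithmic results for the hospitals/residents problem with couples.
\emph{Journal of Combinatorial Optimization}, 19(3):279--303, 2010.

\end{thebibliography}

\end{document}
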